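# Computability Properties of Metaquerying without a Size Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A metaquery fixes the shape of the rules to be mined from a database. When no rule of that shape is confident enough, one tries a larger metaquery. In this paper we determine what this process can converge to. We consider Horn rules of arbitrary size whose head is a given unary relation not occurring in the body, with confidence measured over all assignments that satisfy the body. We prove that the optimal confidences of finite databases are exactly the left-computably-enumerable reals in $[0,1]$. Each of them is obtained over a connected undirected graph and is approached by acyclic rules. In particular, there is a finite database whose optimal confidence is Chaitin's $\Omega$. We also consider the closed set of confidence vectors attainable on $d$ heads at once. A compact subset of $(0,1)^d$ with nonempty relative interior arises in this way if and only if it is the closure of a computably enumerable set of rational points. Finally, if negated atoms are allowed, then the optimal confidence is always rational, and computing it is equivalent to graph isomorphism.

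## 1 Introduction

Relational datamining looks for rules that explain one relation of a database in terms of the others. The search is usually guided by a template. For instance, the *metaquery*

$$churns(X) \leftarrow P(X,Y),\ Q(Y,Z)$$

asks for relations $P$ and $Q$ that turn it into a plausible rule. A standard measure of plausibility is *confidence*, the fraction of the assignments satisfying the body that also satisfy the head.

Angiulli, Ben-Eliyahu-Zohary, Ianni and Palopoli [1] determined the complexity of answering one given metaquery. For two other indices, *support* and *cover*, the problem is NP-complete. For confidence, which involves counting the whole join, it is $NP^{PP}$-complete.

A miner seldom stops at one metaquery. Templates can be generated automatically and enlarged when they fail [16]. The best confidence found then increases towards a limit, which depends only on the database and on the head. We call this limit the *optimal confidence*. It measures how well any rule can explain the head, and so it tells the miner how much is left to gain.

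Since the database is finite, one might expect the optimal confidence to be rational, or at least computable. We show that the only restriction on it is that it can be approximated from below. All our results concern unary heads that do not occur in the body, unless otherwise stated.

1. A real in $[0,1]$ is an optimal confidence if and only if it is left-computably-enumerable. One connected undirected graph and acyclic rules suffice (Theorem 3.13). Hence there is a *fixed* database over which the existence of a confident rule is undecidable, the threshold being the only input.

2. With $d$ heads, each body has a vector of $d$ confidences. Among compact subsets of $(0,1)^d$ with nonempty relative interior, we characterize the possible closures of the set of these vectors (Theorem 3.10). The condition on the interior cannot be dropped (Proposition 3.11).

3. If bodies may contain negation, an extension suggested in [1], then the optimal confidence is computable in quasipolynomial time (Theorem 4.1).

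The closest problems that range over all conjunctive queries on given data are decidable. Whether some query has a prescribed set of answers is coNEXPTIME-complete [17, 5]. Consequently the optimum is computable when confidence counts only the values of the head variables, as in [10]. Barceló, Lanzinger and Romero [3] recently showed that fitting remains decidable when the examples prescribe multiplicities. Confidence differs in that it constrains only a ratio of multiplicities. The undecidability results for bag containment [12, 18] concern the opposite situation, where the queries are given and the database varies.

If bodies are *required* to be chains, then confidence is a ratio of two weighted automata, and undecidability is familiar from probabilistic automata [15, 7]. From that area we borrow the equality test of Freivalds [9], which compares $4^a+4^b$ with $2\cdot 2^{a+b}$. The difficulty here is that a body may have any shape, and a single unintended body could spoil the optimum. We use the test to make the database check the shape of the body, as well as the certificate that the body encodes. Every body that fails receives a confidence close to a harmless default. Our first result has the same form as the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [11].

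Section 2 gives the definitions. Section 3 proves the characterizations. Section 4 treats negation, and Section 5 summarizes the results.

## 2 Metaquerying without a size bound

### 2.1 Rules and plausibility indices

A database is a tuple $\mathbf{DB}=(D,R_1,\dots,R_n)$, where $D$ is finite and nonempty, $n\ge1$, and each $R_i$ is a relation of positive arity over $D$. A *target* is a further unary relation $h\subseteq D$. We regard a simple undirected graph as a database with one symmetric binary relation.

**Definition 2.1** A *body* is a finite set $b$ of atoms over $R_1,\dots,R_n$ in which a distinguished variable $X$ occurs. Arguments are variables, possibly repeated. Let $\mathbf J(b)$ be the set of assignments to the variables of $b$ that satisfy all its atoms. The body is *satisfiable* if $\mathbf J(b)\neq\emptyset$.

The following are the indices of [1], specialized to unary heads.

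**Definition 2.2** The *confidence* of the rule $h(X)\leftarrow b$ is

$$cnf(h(X)\leftarrow b)=\frac{|\{\rho\in\mathbf J(b):\rho(X)\in h\}|}{|\mathbf J(b)|}.$$

Its *cover* is the fraction of the elements of $h$ that equal $\rho(X)$ for some $\rho\in\mathbf J(b)$. Its *support* is the maximum, over the atoms of $b$, of the fraction of the tuples matching that atom that extend to a member of $\mathbf J(b)$. A fraction with numerator $0$ is taken to be $0$.

A *tree body* consists of binary atoms which, read as edges between variables, form a tree. A *chain body* is a tree body that is a path starting at $X$. Replacing each relation name of a tree body by a fresh predicate variable gives a metaquery that is acyclic in the sense of [1].

### 2.2 Optimal confidence and confidence sets

**Definition 2.3** The *optimal confidence* $opt(\mathbf{DB},h)$ is the supremum of $cnf(h(X)\leftarrow b)$ over all bodies $b$. Given targets $h_1,\dots,h_d$, the *confidence vector* of $b$ has coordinates $cnf(h_i(X)\leftarrow b)$. The *confidence set* of $(\mathbf{DB},h_1,\dots,h_d)$ is the closure of the set of confidence vectors of satisfiable bodies.

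Thus the confidence set records all the trade-offs that a body can achieve among the targets. We abbreviate "computably enumerable" to *c.e.*

**Definition 2.4** A real $\alpha$ is *left-c.e.* if the set of rationals smaller than $\alpha$ is c.e. A closed set $F\subseteq\mathbb R^d$ is *enumerable* if it is the closure of a c.e. set of rational points. It is *solid* if it has nonempty interior relative to its affine hull.

Every nonempty closed convex set is solid, and so is every closed set containing a ball.

**Proposition 2.5** *Every optimal confidence is left-c.e., and every confidence set is enumerable.*

**Proof.** Bodies can be listed effectively. The satisfiability and the rational confidences of each can be computed by exhaustive search. □

## 3 Computability of confidence

In this section we prove the converses of Proposition 2.5 announced above.

### 3.1 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$. The theorem of Davis, Putnam, Robinson and Matiyasevich [14] states that every c.e. subset of $\mathbb N^m$ is a projection of the set of solutions in $\mathbb N$ of a polynomial equation with integer coefficients. We use it in the following form, where $tri(x)=x(x+1)/2$.

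**Proposition 3.1** *Let $E\subseteq\mathbb N^m$ be c.e. There is a finite system in unknowns $x_1,\dots,x_n$, with $n\ge m$, whose solutions in $\mathbb N^n$, projected on the first $m$ coordinates, form $E$. Each equation is either affine with integer coefficients or of the form $x_j=tri(x_i)$.*

**Proof.** Move terms so that both sides of the polynomial equation have nonnegative coefficients, and name every subterm by a new unknown. Then eliminate products by means of $tri(x+y)=tri(x)+tri(y)+xy$. □

**Definition 3.2** Let $S$ be a finite set of *sorts*. An *$S$-graph* is a finite nonempty simple graph in which every vertex has a sort, and adjacent vertices have different sorts. For $S$-graphs $G$ and $A$, let $hom(G,A)$ be the number of maps $V(G)\to V(A)$ that preserve sorts and edges.

**Definition 3.3** A function $f$ from connected $S$-graphs to *positive* integers is *realizable* if there is an $S$-graph $A$ with $f(G)=hom(G,A)$ for all connected $G$.

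By positivity, such an $A$ has vertices of every sort. The next closure properties are standard [13].

**Proposition 3.4** *Positive integer constants are realizable, and so are sums and products of realizable functions.*

**Proof.** The complete graph with one vertex of each sort realizes $1$. Disjoint union realizes the sum, since $G$ is connected. For the product, take the pairs of vertices of equal sort, and join two pairs when both coordinates are adjacent. □

### 3.2 Testing the shape of a body

**Definition 3.5** For $U\subseteq S$, a *$U$-block* of $G$ is a connected component of the subgraph induced by the vertices with sorts in $U$. Let $n_s(C)$ be the number of vertices of sort $s$ in $C$. A *block equation* consists of a set $U$ and a form

$$\ell(C)=\ell_0+\sum_{s\in U}\ell_s\,n_s(C)$$

with integer coefficients. The graph $G$ *satisfies* it if $\ell(C)=0$ for every $U$-block $C$.

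The next lemma is Freivalds' test, applied to all blocks of an arbitrary graph at once.

**Lemma 3.6** *Let $\mathcal E$ be a finite set of block equations and let $\eta>0$. There are realizable functions $f$ and $g$ such that $f(G)=g(G)$ if $G$ satisfies $\mathcal E$, and $f(G)\le\eta\,g(G)$ otherwise.*

**Proof.** Let $\mu_1,\dots,\mu_J$ be a nonempty list of maps from $U$ to the positive integers. Build $A$ with one vertex for each sort outside $U$, and with vertices $(s,j,i)$ of sort $s$ for $s\in U$, $1\le j\le J$ and $1\le i\le\mu_j(s)$. Join any two vertices of different sorts, unless both sorts are in $U$ and their indices $j$ differ. A homomorphism to $A$ chooses one $j$ for each $U$-block and then chooses the indices $i$ freely. Hence

$$hom(G,A)=\prod_{C}\ \sum_{j=1}^{J}\ \prod_{s\in U}\mu_j(s)^{n_s(C)},\tag{1}$$

where $C$ ranges over the $U$-blocks.

Consider one equation $(U,\ell)$, and let the integer $L$ bound the absolute values of its coefficients, including $\ell_0$. Define two functions by (1):

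- for $f_\ell$, the list has $2^{L+1}$ copies of the constant map $2^L$;
- for $g_\ell$, it has $2^{L+\ell_0}$ copies of $s\mapsto2^{L+\ell_s}$ and $2^{L-\ell_0}$ copies of $s\mapsto2^{L-\ell_s}$.

Cancelling $2^{L(|C|+1)}$ in each block gives

$$\frac{f_\ell(G)}{g_\ell(G)}=\prod_C\frac{2}{2^{\ell(C)}+2^{-\ell(C)}}.$$

A factor equals $1$ if $\ell(C)=0$, and is at most $4/5$ otherwise. Choose $t\ge1$ with $(4/5)^t\le\eta$, and set $f=\prod f_\ell^{\,t}$ and $g=\prod g_\ell^{\,t}$, with products over $\mathcal E$. □

We next show that block equations can force a connected graph to spell a word. Let $\Sigma$ be a finite alphabet containing end markers $\vdash$ and $\dashv$, and let $S=\Sigma\times\mathbb Z_3$. A vertex of sort $(a,i)$ has *letter* $a$ and *phase* $i$. For a word $w=a_0\cdots a_k$, let $P_w$ be the path whose $i$-th vertex has sort $(a_i,\,i\bmod 3)$. We write $|w|_a$ for the number of occurrences of $a$ in $w$.

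**Lemma 3.7** *There is a finite set of block equations whose connected models are, up to isomorphism, exactly the paths $P_w$ with $w\in{\vdash}\,(\Sigma\setminus\{\vdash,\dashv\})^*\,{\dashv}$.*

**Proof.** For $i\in\mathbb Z_3$, let $U_i$ be the set of sorts of phase $i$ or $i+1$, and let $N_i(C)$ count the vertices of phase $i$ in $C$. On $U_i$-blocks impose

$$N_i(C)+n_{(\vdash,\,i+1)}(C)=1,\qquad N_{i+1}(C)+n_{(\dashv,\,i)}(C)=1.$$

A block satisfies both equations exactly when it is one of the following:

- an edge between a vertex of phase $i$ with letter other than $\dashv$ and a vertex of phase $i+1$ with letter other than $\vdash$;
- a single vertex of sort $(\dashv,i)$;
- a single vertex of sort $(\vdash,i+1)$.

With $U=S$, impose also $n_{(\vdash,0)}=1$.

Let $G$ be a connected model. Any two phases, equal or not, occur together in some $U_i$. Therefore every edge of $G$ is a block of the first kind, and we orient it from phase $i$ to phase $i+1$. Vertices with letter $\dashv$ have no successor, and all others have exactly one. Vertices with letter $\vdash$ have no predecessor, and all others have exactly one. Since $G$ is connected and has a vertex of sort $(\vdash,0)$, it is a path of the stated form. Conversely, these paths satisfy all the equations. □

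On the paths $P_w$, block equations can express two further kinds of conditions.

**(A)** *The factor $ab$ does not occur in $w$.* For each $i$, require every $\{(a,i),(b,i+1)\}$-block to have one vertex.

**(B)** *Every maximal nonempty factor of $w$ over a subalphabet $\Gamma$ satisfies a given affine equation in its letter counts.* Take $U=\Gamma\times\mathbb Z_3$, with coefficients independent of the phase. For $\Gamma=\Sigma$, this is an equation on the whole word.

**Lemma 3.8** *Let $E\subseteq\mathbb N^m$ be c.e. There are an alphabet $\Sigma$ containing letters $y_1,\dots,y_m$ and a finite set $\mathcal E$ of block equations such that:*

1. *every connected model of $\mathcal E$ is a path $P_w$ with at least one edge, in which the occurrences of each $y_j$ are consecutive;*
2. *the tuples $(|w|_{y_1},\dots,|w|_{y_m})$ given by these models are exactly the members of $E$.*

**Proof.** Take the system of Proposition 3.1. Introduce a letter $y_j$ for each unknown $x_j$. Number the equations involving $tri$ by $e=1,\dots,k$, and introduce five letters $p_e,u_e,q_e,v_e,r_e$ for each. Consider the regular expression

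$${\vdash}\;y_1^*\cdots y_n^*\;K_1\cdots K_k\;{\dashv},\qquad K_e=(p_e^*\,u_e\,q_e^*\,v_e)^*\,r_e^*.$$

Each letter occurs once in it. Membership in the language of such an expression is determined by the permitted first letters, last letters and factors of length two [4]. So Lemma 3.7 and conditions (A) restrict the connected models to exactly the paths $P_w$ with $w$ in this language.

Fix $e$ and omit it from the notation. The part of $w$ matching $K_e$ has the form

$$p^{a_1}u\,q^{b_1}v\ \cdots\ p^{a_x}u\,q^{b_x}v\ r^{c}.$$

Impose two conditions of kind (B):

- each maximal factor over $\{p,u,q\}$ has one more $q$ than it has $p$'s;
- each maximal factor over $\{q,v,p,r\}$ has as many $q$'s as it has $p$'s and $r$'s together.

The first says that $b_i=a_i+1$. For $x\ge1$, the second says that $a_1=0$, $a_{i+1}=b_i$ and $c=b_x$. For $x=0$ it says that $c=0$. Thus each $x\in\mathbb N$ admits exactly one solution, and it has $|w|_u=x$ and $|w|_q=tri(x)$. As an example, the solution for $x=3$ is $uqv\;puqqv\;ppuqqqv\;rrr$.

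If the $e$-th equation is $x_j=tri(x_i)$, impose $|w|_{u_e}=|w|_{y_i}$ and $|w|_{q_e}=|w|_{y_j}$. Finally, impose the affine equations of the system on the counts $|w|_{y_j}$. The count vectors $(|w|_{y_1},\dots,|w|_{y_n})$ of the models are now exactly the solutions of the system. □

The last ingredient turns a letter count into a number of homomorphisms.

**Lemma 3.9** *For each letter $y$ there is a realizable function $W_y$ such that $W_y(P_w)=|w|_y+1$ whenever the occurrences of $y$ in $w$ are consecutive.*

**Proof.** Take two vertices $(y,i,0)$ and $(y,i,1)$ of each sort $(y,i)$, and one vertex of every other sort. Join all vertices of different sorts, except for the pairs $(y,i,1)$, $(y,i+1,0)$. Choosing the bit $0$ everywhere is always a homomorphism, so the count is positive. On $P_w$, homomorphisms correspond to nondecreasing bit strings of length $|w|_y$. □

### 3.3 Confidence sets

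**Theorem 3.10** *Let $F\subseteq(0,1)^d$ be compact and solid. Then $F$ is the confidence set of a finite database with $d$ targets if and only if $F$ is enumerable. The database can be chosen with binary relations only, and such that the confidence vectors of satisfiable chain bodies are dense in $F$.*

**Proof.** Necessity is Proposition 2.5. For sufficiency, let $F$ be the closure of a c.e. set $Q$ of rational points.

*Encoding the points of $Q$.* The affine hull $\mathbb A$ of $F$ is also that of $Q$, so it is a rational affine subspace. Since $F$ is solid and $Q$ is dense in it, there are $c\in Q$ and $\delta>0$ with

$$\{x\in\mathbb A:\|x-c\|_\infty\le\delta\}\subseteq F.\tag{2}$$

The point $c$ will be the default confidence vector. Let $z_1,\dots,z_m$ be the vertices of the rational polytope $\mathbb A\cap[0,1]^d$. For a vector $a$ of $m$ positive integers, put

$$z(a)=\frac{\sum_j a_jz_j}{\sum_j a_j}.$$

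Choose a positive integer $M$ with $F\subseteq(1/M,\,1-1/M)^d$.

For $x\in Q$, the point $x+(x-c)/M$ is rational and lies in $\mathbb A\cap(0,1)^d$, hence in the relative interior of the polytope. It is therefore a convex combination of all the $z_j$ with positive rational coefficients, that is, it equals $z(a)$ for some $a$. Equivalently,

$$x=c+\frac{M}{M+1}\,\bigl(z(a)-c\bigr).\tag{3}$$

Let $E$ consist of the tuples $(a_1-1,\dots,a_m-1)$ for which the right side of (3) belongs to $Q$. The set $E$ is c.e., and every point of $Q$ is obtained from some member of $E$.

*The graph.* Apply Lemma 3.8 to $E$, obtaining $\mathcal E$. Apply Lemma 3.6 to $\mathcal E$ with $\eta=\delta/M$, obtaining $f$ and $g$. Let $W_j$ be the function of Lemma 3.9 for $y_j$, and write $W=(W_1,\dots,W_m)$. Let $N$ be a common denominator of all coordinates of $c,z_1,\dots,z_m$.

The $S$-graph $H$ is a disjoint union containing, for each $j$:

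- $N$ copies of a graph realizing $MfW_j$, of which $N(z_j)_i$ are placed entirely in the target $h_i$;
- $N$ copies of a graph realizing $gW_j$, of which $Nc_i$ are placed entirely in $h_i$.

No other vertices belong to $h_i$.

A homomorphism from a connected $S$-graph $G$ to $H$ has its image in one copy. Let $\gamma(G)$ be the vector whose $i$-th coordinate is the fraction of these homomorphisms with image in $h_i$. Evaluating all functions at $G$, we get

$$\gamma(G)=\frac{Mf\sum_jW_jz_j+g\sum_jW_j\,c}{(Mf+g)\sum_jW_j}=c+\frac{Mf}{Mf+g}\,\bigl(z(W)-c\bigr).$$

If $G$ violates $\mathcal E$, the last fraction is at most $M\eta=\delta$. As $z(W)\in\mathbb A$ and $\|z(W)-c\|_\infty\le1$, (2) gives $\gamma(G)\in F$.

If $G$ satisfies $\mathcal E$, the fraction equals $M/(M+1)$. Moreover $G=P_w$ and $W_j(G)=|w|_{y_j}+1$. By Lemma 3.8 and (3), these graphs yield exactly the points of $Q$. In summary:

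$$\gamma(G)\in F\text{ for every connected }G,\quad\text{and every point of }Q\text{ is some }\gamma(P_w).\tag{4}$$

*The database.* The domain is $V(H)$. For distinct sorts $s,t$, let the relation $e_{s,t}$ consist of the adjacent pairs with sorts $s$ and $t$, in this order.

In a satisfiable body, the atoms give each variable a unique sort. So the body is an $S$-graph, and $\mathbf J(b)$ is its set of homomorphisms to $H$. Components not containing $X$ contribute equal factors to the numerator and denominator of each confidence. The confidence vector is therefore $\gamma(G)$, where $G$ is the component of $X$. Each model $P_w$ is a satisfiable chain body, and the theorem follows from (4). □

The default ball (2) absorbs all the unintended bodies. The next result shows that solidity cannot simply be omitted.

**Proposition 3.11** *Let $a_n=2^{2^{2^n}}$. The compact enumerable set $F=\{\frac12\}\cup\{\frac12+\frac1{a_n}:n\ge1\}$ is not a confidence set.*

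**Proof.** Suppose that $F$ is the confidence set of $(\mathbf{DB},h)$, with domain $D$. Fix $n$, and let $v_1,\dots,v_n$ list $\frac12$ and the numbers $\frac12+\frac1{a_i}$ with $i<n$. For a body $b$, set

$$\Phi(b)=\sum_{\rho_1,\dots,\rho_n\in\mathbf J(b)}\ \prod_{i=1}^n\bigl(\mathbf 1_h(\rho_i(X))-v_i\bigr)=|\mathbf J(b)|^n\prod_{i=1}^n\bigl(cnf(h(X)\leftarrow b)-v_i\bigr).$$

Since $F$ is infinite, some body has $\Phi(b)\neq0$. Choose one with the fewest variables.

Suppose it has more than $|D|^n$ variables. Then for each tuple $(\rho_1,\dots,\rho_n)$ there are distinct variables $Y,Y'$ with $\rho_i(Y)=\rho_i(Y')$ for all $i$. Inclusion-exclusion over nonempty sets of such pairs writes $\Phi(b)$ as a signed sum of terms $\Phi(b')$, where $b'$ results from $b$ by identifying variables. These terms vanish by minimality, a contradiction.

Hence $|\mathbf J(b)|\le|D|^{|D|^n}$. The confidence of $b$ is not $\frac12$, so its distance from $\frac12$ is at least $1/(2|D|^{|D|^n})$. It lies in $F\setminus\{v_1,\dots,v_n\}$, so this distance is at most $1/a_n$. For large $n$ the two bounds conflict. □

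### 3.4 Acyclic metaqueries over a single graph

In Theorem 3.10 the relation names supply the sorts. For convex sets, one undirected graph is enough. The proof concentrates homomorphisms on chosen vertices by attaching many copies of a gadget, a common device in approximate counting (see [8]).

**Theorem 3.12** *Let $F\subseteq(0,1)^d$ be nonempty, compact, convex and enumerable. Then $F$ is the confidence set of a connected simple graph with $d$ targets. The confidence vectors of tree bodies are dense in $F$, and every rule with a tree body has support and cover $1$.*

**Proof.** The set $F$ is solid. Take $H$, $h_i$, $c$, $N$ and $\gamma$ from the proof of Theorem 3.10, and number the sorts $1,\dots,\nu$. Fix an integer $\Delta>|V(H)|+\nu+2$. For each sort $s$, define a rooted tree $T_s$ as follows:

- the root has $s$ children called *hubs* and $\nu+1-s$ children called *relays*;
- each relay has $\nu+1$ children, which are hubs;
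- each hub has $\Delta-1$ children, which are leaves.

Obtain $H'$ from $H$ by making each vertex of sort $s$ the root of its own copy of $T_s$. Put this copy in the same targets as its root, and forget the sorts.

Obtain $H''$ by adding an independent set $Z$ of $N$ vertices, each adjacent to all of $H'$. Put $Nc_i$ of them in $h_i$. The connected graph $H''$ is our database.

*Every satisfiable body gives a point of $F$.* Let $G$ be a connected graph with a vertex $X$, and first consider homomorphisms $\psi:G\to H'$. Let $K$ be the complete graph on the sorts, with $T_s$ attached at $s$. Let $\pi:H'\to K$ be the natural projection. We group the maps $\psi$ according to $\varphi=\pi\circ\psi$.

Given $\varphi$, contract the edges of $G$ that it sends to edges of the trees $T_s$. Each resulting class is mapped into a single $T_s$, and we give it sort $s$. The remaining edges join classes of different sorts. After merging parallel edges, we obtain a connected $S$-graph $G_\varphi$.

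A map $\psi$ in the group of $\varphi$ is specified by choosing a copy of $T_s$ for each class of sort $s$. The only requirement is that adjacent classes receive copies whose roots are adjacent in $H$. So the group is in bijection with the homomorphisms $G_\varphi\to H$, and within it the frequencies of the events $\psi(X)\in h_i$ form the vector $\gamma(G_\varphi)$. By (4) and convexity, the overall vector of frequencies lies in $F$.

Now group the homomorphisms $G\to H''$ by the set $I$ of vertices sent into $Z$. If $X\in I$, the vector of frequencies is $c$. Otherwise the component of $X$ in $G-I$ is mapped by a uniformly distributed homomorphism to $H'$, so the vector lies in $F$ as just shown. Convexity again gives a point of $F$. As before, components of a body that do not contain $X$ cancel.

*Trees can select sorts.* For a rooted tree $T$, let $t_T(v)$ count the homomorphisms $T\to H''$ sending the root to $v$. Let $\mathcal V\subseteq\mathbb R^{V(H'')}$ be the closure of the set of positive multiples of the vectors $t_T$. It contains the all-ones vector and is closed under three operations:

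- pointwise product, by gluing roots;
- multiplication by the adjacency matrix, by adding a new root above the old one;
- passing from a nonzero vector to the indicator of the set where it is largest, by taking the limit of normalized powers.

Call a set *selectable* if its indicator lies in $\mathcal V$.

Since $|V(H')|\ge2N\Delta>\Delta+N$, the vertices of largest degree in $H''$ are those of $Z$. So $Z$ is selectable. Multiplying its indicator by the adjacency matrix shows that $V(H')$ is selectable. By multiplying with the indicator of $V(H')$ after each step, we may now compute inside $H'$.

The hubs are the vertices of largest degree in $H'$, so they are selectable. Hence the vector $\beta_1$ that counts neighbouring hubs lies in $\mathcal V$. It equals $j$ on vertices of $H$ of sort $j$, $\nu+1$ on relays, $1$ on leaves and $0$ on hubs. Thus the relays are selectable.

The vector $\beta_2$ that counts neighbouring relays therefore lies in $\mathcal V$. It equals $\nu+1-j$ on vertices of $H$ of sort $j$, and $0$ on relays and leaves. The product $\beta_1^{\,s}\beta_2^{\,\nu+1-s}$ vanishes outside $H$, and on sort $j$ it equals

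$$j^{\,s}(\nu+1-j)^{\nu+1-s}.$$

The logarithm of this expression is strictly concave in $j$ and stationary at $j=s$. So the vertices of $H$ of sort $s$ form a selectable set.

*Tree bodies are dense.* For each $s$, fix a sequence of rooted trees whose scaled vectors converge to the indicator of this set. Given $P_w$, attach the $n$-th tree of the sequence for $s$ at every vertex of sort $s$. Let $X$ be the first vertex of the path. The result is a tree body.

Multiply its number of satisfying assignments by the product of the scaling factors. As $n\to\infty$, this converges to $hom(P_w,H)>0$. The corresponding statement holds with $X$ restricted to $h_i$. Thus the confidence vectors converge to $\gamma(P_w)$, and density follows from (4).

*Support and cover.* A tree can be folded onto any edge, with any chosen atom sent to that edge in either direction. Since $H''$ has no isolated vertices and the targets are nonempty, both indices equal $1$. □

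**Theorem 3.13** *For a real $\alpha\in[0,1]$, the following are equivalent:*

1. *$\alpha=opt(\mathbf{DB},h)$ for some finite database and target;*
2. *the same holds with $\mathbf{DB}$ a connected simple graph, and with $\alpha$ also the supremum over tree bodies;*
3. *$\alpha$ is left-c.e.*

**Proof.** Clearly (2) implies (1), and (1) implies (3) by Proposition 2.5. Assume (3). For $\alpha=0$ or $\alpha=1$, take a single edge with $h$ empty or full. Otherwise choose a rational $\alpha_0\in(0,\alpha)$. The rationals in $[\alpha_0,\alpha)$ form a c.e. set, so Theorem 3.12 applies to $F=[\alpha_0,\alpha]$. □

**Corollary 3.14** *There are a fixed connected graph and a fixed target whose optimal confidence is Chaitin's halting probability $\Omega$. Over this database:*

1. *it is undecidable, given a rational $k$, whether some rule has confidence greater than $k$, and the same holds for rules with tree bodies and with support and cover $1$;*
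2. *there is no computable function $B$ such that, for every $n\ge1$, some rule with at most $B(n)$ atoms comes within $1/n$ of the optimum.*

**Proof.** The number $\Omega\in(0,1)$ is left-c.e. and not computable [6]. Apply Theorem 3.12 to $[\alpha_0,\Omega]$ as above. A decision procedure as in (1) would compute $\Omega$ by bisection. A bound as in (2) would compute it by exhaustive search, since there are finitely many bodies of each size up to renaming. □

**Remark.** Every left-c.e. $\alpha\in(0,1)$ is still an optimum if bodies may contain atoms $h(Y)$ for variables $Y$ other than $X$. Choose an integer $t>1/\alpha$, and put $\alpha'=(t-1/\alpha)/(t-1)$, a left-c.e. number in $(0,1)$. The proof of Theorem 3.12, with $Z$ omitted, gives a graph $H'$ with optimum $\alpha'$ whose target is a union of components. Replace each vertex outside the target by $t$ copies, joining copies of adjacent vertices, and add one copy of each such vertex to the target.

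Consider a satisfiable body whose binary atoms have confidence $\kappa$ over $H'$. Suppose that $j\ge1$ variables in the component of $X$ carry no $h$-atom. Its confidence over the new graph is

$$\frac{\kappa+(1-\kappa)\,t^{\,j-1}}{\kappa+(1-\kappa)\,t^{\,j}}.$$

This is largest at $j=1$, which can always be arranged, and it increases with $\kappa$. The supremum is $1/(\alpha'+(1-\alpha')t)=\alpha$.

## 4 An algorithm for rules with negation

In this section bodies may also contain negated atoms over $R_1,\dots,R_n$, with variables ranging over $D$. Let $opt^\neg(\mathbf{DB},h)$ be the resulting optimal confidence. The construction of Section 3 relied on a body being unable to exclude the default part of the database. With negation, a body can describe the whole database, and only symmetry limits what it can select.

**Theorem 4.1** *For every finite database and target,*

$$opt^\neg(\mathbf{DB},h)=\max_O\frac{|O\cap h|}{|O|},$$

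*where $O$ ranges over the orbits on $D$ of the automorphism group of $\mathbf{DB}$. Computing this number from $\mathbf{DB}$ and $h$ is polynomial-time Turing equivalent to graph isomorphism. In particular, it can be done in quasipolynomial time.*

**Proof.** *Upper bound.* Automorphisms permute $\mathbf J(b)$, so all elements of an orbit occur equally often as $\rho(X)$. The confidence of a satisfiable body is therefore an average of the ratios $|O\cap h|/|O|$.

*Lower bound.* Call two elements *twins* if replacing one by the other in a single position of a tuple never changes membership in any $R_i$. This is an equivalence relation, and membership in each $R_i$ depends only on the classes of the arguments. Let $C_1,\dots,C_k$ be the classes, with sizes $n_1,\dots,n_k$. Exchanging two twins is an automorphism, so given an orbit $O$ we may assume $C_1\subseteq O$.

Build a body $b_t$ with $tn_i$ variables assigned to the class $C_i$, where $X$ is assigned to $C_1$. For each relation and each tuple of variables of its arity, include the atom or its negation, according to whether the relation holds on the corresponding classes.

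Let $\rho\in\mathbf J(b_t)$. If $Y$ and $Y'$ are assigned to different classes, then replacing $Y$ by $Y'$ in one position of some atom changes its sign in $b_t$. So $\rho(Y)$ and $\rho(Y')$ are not twins. As there are only $k$ classes, $\rho$ sends all variables assigned to $C_i$ into one class $C_{\sigma(i)}$. Here $\sigma$ is a permutation that preserves the relations and their complements.

Each such $\sigma$ accounts for $\prod_i n_{\sigma(i)}^{\,tn_i}$ assignments, among which $\rho(X)$ is uniform on $C_{\sigma(1)}$. From $\ln x\le x-1$ we get

$$\sum_i n_i\ln\frac{n_{\sigma(i)}}{n_i}\ \le\ \sum_i\bigl(n_{\sigma(i)}-n_i\bigr)=0,$$

with equality exactly when $\sigma$ preserves the class sizes. These $\sigma$ are the permutations induced by automorphisms of $\mathbf{DB}$. Hence the fraction of assignments with $\rho(X)\in O$ tends to $1$ as $t\to\infty$. Within $O$ the distribution is uniform, so the confidence tends to $|O\cap h|/|O|$.

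*Complexity.* The orbits are found by $|D|^2$ isomorphism tests between copies of $\mathbf{DB}$ with one marked element. These reduce to graph isomorphism by the usual incidence encoding, and graph isomorphism is decidable in quasipolynomial time [2].

Conversely, graph isomorphism reduces to the case of connected graphs $G_1,G_2$. Let $\mathbf{DB}$ be their disjoint union and let $h=V(G_1)$. The formula gives $1/2$ if they are isomorphic, and $1$ otherwise. □

## 5 Conclusions

We have determined which confidences can be approached by mining a finite database with larger and larger metaqueries. For Horn rules, every limit compatible with effective search from below occurs. In general, therefore, a miner cannot compute how long to search in order to get within a given distance of the optimum. With negation, the optimum is determined by the symmetries of the data. Figure 1 collects the results.

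The databases we construct are large and artificial, and we do not know the smallest domain over which a noncomputable optimum occurs. We also have no characterization of the confidence sets that are not solid or that meet the boundary of the cube.

| Bodies | Database | Object | Result |
|---|---|---|---|
| Positive | Arbitrary, or one connected graph | Optimal confidence | Exactly the left-c.e. reals in $[0,1]$ (Th. 3.13) |
| Positive | Arbitrary, or binary relations only | Solid confidence sets in $(0,1)^d$ | Exactly the enumerable solid compact sets (Th. 3.10) |
| Positive | One connected graph | Nonempty convex confidence sets in $(0,1)^d$ | Exactly the nonempty enumerable convex compact sets (Th. 3.12) |
| Positive, or trees only | One fixed graph | Confidence above a given $k$ | Undecidable (Cor. 3.14) |
| With negation | Arbitrary | Optimal confidence | Rational; equivalent to graph isomorphism (Th. 4.1) |

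Figure 1: Results for unary targets that do not occur in the body.
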